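# Total Curvature of the Central Path and Iteration-Complexity Are Polynomially Equivalent for Most Linear Programs

Claude

*Autonomous unpublished manuscript*

**Summary.** The total curvature of the central path has long been used as an informal measure of the work done by interior-point methods. We prove that it is a correct measure up to polynomial factors, provided that it is maximized over linear changes of coordinates and a small set of programs is excluded. Take any linear program with $m$ inequalities and multiply each nonzero coefficient by an independent uniform factor from $[1,1+\sigma]$, where $0<\sigma\le1$. With probability at least $1-p$, if the new program has a central path, then on every arc of it two quantities agree up to a factor polynomial in $m$ and $\ln(1/(\sigma p))$: one plus the curvature, and the least number of straight steps needed to follow the arc in the wide neighborhood. The factor does not depend on the magnitudes of the coefficients. The upper bound on the number of steps holds deterministically in terms of the amount of cancellation in the minors of the data. An example shows that the reverse bound needs the exceptional set.

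**Key words:** Linear programming, central path, total curvature, iteration-complexity, random perturbations

## 1 Introduction

For $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, we study the dual pair

$$\min\{c^Tx: Ax-s=b,\ s\ge0\},\qquad \max\{b^Ty: A^Ty=c,\ y\ge0\}.$$

We assume $m\ge2$ and $1\le n\le m$. The program is *regular* if $A$ has rank $n$ and there are feasible points with $s>0$ and $y>0$. Its central path consists of the feasible points $z(\mu)=(x(\mu),s(\mu),y(\mu))$ with $s_iy_i=\mu>0$ for all $i$.

The gap $\bar\mu(z)=s^Ty/m=(c^Tx-b^Ty)/m$ is an affine function of a feasible point $z$. The wide neighborhood of the central path is

$$\mathcal N=\{z\text{ feasible}: s_iy_i\ge\bar\mu(z)/4>0\text{ for all }i\}.$$

For $J=[\mu_1,\mu_0]$ with $0<\mu_1<\mu_0$, let $N(J)$ be the least number of segments of a polygonal curve in $\mathcal N$ that runs from gap $\mu_0$ to gap $\mu_1$. A method that moves along segments in $\mathcal N$ needs at least $N(J)$ steps. Conversely, suppose such a curve has $T$ segments and decreasing gap. Then the method of Allamigeon, Dadush, Loho, Natura, and Végh [2], started at $z(\mu_0)$, reaches gap at most $\mu_1$ in $O(Tm^{1.5}\ln m)$ iterations.

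The total curvature of a curve is the length of the path traced by its unit tangent. Unlike $N(J)$, it depends on the coordinates. Stretching the direction of the objective makes the total curvature of any compact arc of $x(\mu)$ as small as desired. We therefore define $K(J)$ as the supremum of the total curvature of the arc over $J$ under all invertible linear changes of coordinates. The arc may be taken on the primal path $x(\mu)$, the dual path $y(\mu)$, or the joint path $(x(\mu),y(\mu))$, and our bounds hold for each choice. A constant path has $K=0$.

Dedieu and Shub [7] conjectured that the total curvature is $O(n)$, and Dedieu, Malajovich, and Shub [6] proved this on average over sign patterns; see also [8]. Deza, Terlaky, and Zinchenko [9] refuted the conjecture with redundant Klee–Minty cubes, by showing that a planar projection of the path goes back and forth exponentially often. They also recorded the hypothesis behind this line of work, namely that total curvature and the number of iterations go together. Allamigeon, Benchimol, Gaubert, and Joswig [1] later found programs for which both are exponential in $m$, and [3] extended the iteration bound to all self-concordant barriers.

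These results concern particular programs. General iteration bounds are known in terms of the curvature integral of Sonnevend, Stoer, and Zhao [14, 11], but that integral uses a norm that changes along the path. Total curvature uses a single coordinate system, in which bends at very different scales might all be invisible. To our knowledge, no general upper bound on the number of iterations in terms of total curvature has been proved.

We prove the hypothesis for most programs. First, we introduce a number $\chi\in[1,\infty]$ that measures cancellation in the minors of $A$ bordered by $c$. For every regular program with $\chi<\infty$ we show that

$$N(J)=O\big(m^7\ln(m\chi)\big)\,\big(1+K(J)\big).$$

The proof finds a planar projection that goes back and forth many times, so the mechanism of [9] accounts for every large lower bound on such programs.

Second, we perturb an arbitrary program as described in the summary. Outside an event of probability $p$, if the perturbed program is regular, then

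$$N(J)/\Phi\le 1+K(J)\le\Phi\,N(J)\quad\text{for all }J,\qquad \Phi=\Big(m+\ln\frac1{\sigma p}\Big)^{O(1)}.$$

The factor $\Phi$ remains polynomial in $m$ when both $\sigma$ and $p$ are exponentially small.

Several ingredients are borrowed. Polarized arcs come from [2]. Grouping variables of comparable size goes back to Vavasis and Ye [15] and, in scaling-invariant form, to [5]. The number $\chi$ is a quantitative form of tropical genericity, and the use of Crofton's formula follows [6].

Section 2 collects estimates valid for all regular programs, and Section 3 bounds the number of steps by the curvature. Section 4 studies perturbed programs. Section 5 proves the reverse bound and gives two examples, and Section 6 concludes.

## 2 Zigzags and Nearly Straight Arcs of the Central Path

In this section and the next, the program is regular. Products and quotients of vectors are taken componentwise, $\mathbf 1_S$ is the indicator vector of $S$, and $\|\cdot\|$ is the Euclidean or spectral norm. A dot denotes differentiation in $t=\ln\mu$.

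Put $Y=\operatorname{Diag}(y(\mu))$ and let $\Pi$ be the orthogonal projection onto the range of $YA$. Differentiating the equations of the path gives

$$u:=\dot s/s=\Pi\mathbf 1,\qquad v:=\dot y/y=(I-\Pi)\mathbf 1 .$$

If $u$ vanishes somewhere, then $c=0$ and $x(\mu)$ is constant. If $v$ vanishes somewhere, then $b$ is in the range of $A$ and $y(\mu)$ is constant. Hence every nonconstant path has a unit tangent everywhere.

Any two feasible points satisfy $(s-s')^T(y-y')=0$. If $\bar\mu(z')\le\mu$, it follows that

$$\sum_{i=1}^m\Big(\frac{s_i'}{s_i(\mu)}+\frac{y_i'}{y_i(\mu)}\Big)\le2m. \tag{1}$$

For $z'\in\mathcal N$ with $\bar\mu(z')=\mu$, the two ratios with index $i$ have product at least $1/4$. Therefore

$$\frac1{8m}\le\frac{s_i'}{s_i(\mu)},\ \frac{y_i'}{y_i(\mu)}\le2m. \tag{2}$$

### 2.1 Zigzags

Put $s_0=\bar\mu$ and $y_0=1$, so that $s_i/s_j=y_j/y_i$ on the central path for all $0\le i,j\le m$. Let $\Gamma=17m^2$.

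The *zigzag number* $Z(J)$ is the largest $q$ with the following property. For some $i\ne j$ in $\{0,\dots,m\}$ and some $\lambda>0$, the ratio $s_i(\mu)/s_j(\mu)$ is alternately at least $\Gamma\lambda$ and at most $\lambda/\Gamma$ at $q+1$ successive points of $J$.

**Proposition 2.1.** *We have $Z(J)\le N(J)$ and $K(J)\ge\pi(Z(J)-3)$.*

*Proof.* Take $i,j,\lambda,q$ as in the definition. A curve in $\mathcal N$ from gap $\mu_0$ to gap $\mu_1$ meets the $q+1$ gap values in order. By (2), the affine function $s_i-\lambda s_j$ has alternating signs at these points. So the curve has at least $q$ segments.

For the second bound we use the following observation.

$(*)$ *If an affine function has alternating signs at $q+1$ successive points of an arc, then $K\ge\pi(q-1)$.*

Indeed, its derivative has alternating signs at $q$ points. Take its linear part as the first coordinate and stretch that coordinate. The unit tangents at these points then tend alternately to $e_1$ and $-e_1$.

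For the dual and joint paths, apply $(*)$ to $y_j-\lambda y_i$. For the primal path with $i,j\ge1$, apply it to $s_i-\lambda s_j$.

In the remaining case we may assume $j=0$. Discard the first and last points if $s_i/\mu$ is low there. Move each remaining low point to a minimizer of $s_i/\mu$ between its two neighbors, so that $u_i=1$ there. Let $g(x)$ be $c^Tx$ minus the optimal value. The point $x-\dot x/\|u\|$ is feasible and $c^T\dot x=\mu\|u\|^2$, so $g\ge\mu\|u\|\ge\mu$ at the low points. Also $g\le m\mu$ along the whole path. Thus $s_i-\lambda g$ has alternating signs at $q-1$ or more points, and $(*)$ applies. □

### 2.2 Polarized and Flat Arcs

Following [2], call $[\mu_1,\mu_0]$ *$R$-polarized*, where $R\ge1$, if there is a set $B\subseteq\{1,\dots,m\}$ with

$$s_i(\mu_1)\ge s_i(\mu_0)/R\quad(i\in B),\qquad y_i(\mu_1)\ge y_i(\mu_0)/R\quad(i\notin B).$$

Call $\mu$ *flat* if, for some set $B$ and $D=\operatorname{Diag}(\mathbf 1_B)$,

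$$\|\Pi D-D\Pi\|\le\delta,\qquad\|v-\mathbf 1_B\|\le\delta .$$

Here $\delta\in(0,1)$ is a small absolute constant, fixed in Lemma 5.1. We shall use the identity

$$v-\mathbf 1_B=(I-\Pi)\mathbf 1_{B^c}-\Pi\mathbf 1_B. \tag{3}$$

The next two lemmas adapt arguments of [2] to the form needed here.

**Lemma 2.2.** *The gap values along a segment contained in $\mathcal N$ form a $512m^3$-polarized interval.*

*Proof.* Let the endpoints $z^0,z^1$ have gaps $\mu_0\ge\mu_1$. Suppose that $s^1_i<s_i^0/(32m)$ and $y_i^1<y_i^0/(32m)$ for some $i$. The point of the segment with weight $1/(8m)$ on $z^0$ has gap at least $\mu_0/(8m)$. At that point

$$s_iy_i\le\Big(\frac5{32m}\Big)^2m\mu_0<\frac{\mu_0}{32m},$$

so it is not in $\mathcal N$. Hence one of the two inequalities fails for each $i$. By (2), passing to the central points costs a factor of at most $16m^2$. □

**Lemma 2.3.** *Let $J$ be $R$-polarized. The values $t=\ln\mu$ with $\mu\in J$ not flat are covered by $n+2$ intervals of length $O(m\ln(mR))$. Moreover, the arc over $J$ has an inscribed polygonal curve in $\mathcal N$ with $O(m^2\ln(mR))$ segments.*

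*Proof.* By (1), the quantities $s_i$ for $i\in B$ and $y_i$ for $i\notin B$ stay within a factor $2mR$ of their values at $\mu_0$. Let $p_S(\mu)$ be the maximal minor of $YA$ with row set $S$. Then $|p_S(\mu)|$ is within a factor $(2mR)^n$ of

$$|p_S(\mu_0)|\,(\mu/\mu_0)^{|S\cap B|}.$$

The logarithms of the nonzero such expressions are affine in $t$, with slopes in $\{0,\dots,n\}$. Their upper envelope has at most $n$ breakpoints. Let $d$ be the distance from $t$ to the nearest breakpoint or endpoint of $\ln J$. Every line whose slope differs from that of the envelope at $t$ lies at least $d$ below the envelope there.

For $i\ne j$, the Cauchy–Binet formula gives

$$\Pi_{ij}=\sum_{S'}\pm\, p_{S'\cup\{i\}}\,p_{S'\cup\{j\}}\Big/\sum_Sp_S^2,$$

where $S'$ runs over the $(n-1)$-sets that avoid $i$ and $j$. If $i\in B$ and $j\notin B$, the two minors in each product have different slopes. Hence $\|\Pi D-D\Pi\|\le(mR)^{O(m)}e^{-d}$.

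The vector $a=\mathbf 1-s(\mu_1)/s(\mu)$ lies in the range of $\Pi$. It satisfies $\|a\|\le2m^2$ and $|a_i-1|\le2mRe^{-d}$ for $i\notin B$. Since $(I-\Pi)(I-D)a=(\Pi D-D\Pi)a$, we get

$$\|(I-\Pi)\mathbf 1_{B^c}\|\le(mR)^{O(m)}e^{-d}.$$

The vector $\mathbf 1-y(\mu_1)/y(\mu)\in\ker\Pi$ gives the same bound on $\|\Pi\mathbf 1_B\|$.

Remove the points with $d<d_0$, for a suitable $d_0=O(m\ln(mR))$. By (3), every remaining point is flat, and $\int\|v-\mathbf 1_B\|\,dt\le1/2$ on each remaining interval. This proves the first claim.

Now take central points $z',z''$ with gaps $\mu'<\mu''$. At $(1-\alpha)z'+\alpha z''$ the product $s_iy_i$ equals

$$(1-\alpha)^2\mu'+\alpha^2\mu''+\alpha(1-\alpha)(s_i'y_i''+s_i''y_i').$$

The gap is the same expression with $\mu'+\mu''$ in the last bracket. So the chord lies in $\mathcal N$ if $s_i'y_i''+s_i''y_i'\ge(\mu'+\mu'')/4$ for all $i$.

This holds across each remaining interval, because there $s_i'\ge s_i''/2$ or $y_i'\ge y_i''/2$. It also holds whenever $\mu''\le e\mu'$, because the left side is at least $2\sqrt{\mu'\mu''}$. Cover the removed intervals by chords of the latter kind. □

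## 3 Bounding the Number of Steps by the Total Curvature

Collect the data in a matrix with rows $0,\dots,m$ and columns $0,\dots,n$:

$$\hat A=\begin{pmatrix}0&-c^T\\-b&A\end{pmatrix}.$$

With $x_0=y_0=1$, the linear equations read

$$\sum_{k=0}^n\hat A_{ik}x_k=s_i\quad(i\ge1),\qquad\sum_{i=0}^my_i\hat A_{ik}=0\quad(k\ge1). \tag{4}$$

### 3.1 Cancellation and Conditioning

The *cancellation number* of a matrix is the least $\chi\ge1$ such that, for every square submatrix, each term in the Leibniz expansion of its determinant has absolute value at most $\chi|\det|$. It is infinite if no such number exists. Scaling rows or columns does not change it.

In this section $\chi$ is a finite upper bound on the cancellation number of columns $1,\dots,n$ of $\hat A$. This places no restriction on $b$. Put $\omega=2^mm^2\,n!\,\chi$.

Fix $\mu$. Form the matrix $(y_i\hat A_{ik})$ with $i\ge0$ and $k\ge1$, and scale each column so that its largest absolute entry is $1$. Call the result $T$, and let $T_+$ be $T$ without row $0$. The rows of $T$ sum to zero, and $T_+$ has the same range as $YA$. The key fact is that the conditioning of $T_+$ is bounded independently of $y$.

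**Lemma 3.1.** *Each column of $T_+$ has distance at least $1/\omega$ from the span of the others. Consequently $\|\Pi a\|\le n\omega\|T_+^Ta\|_\infty$ for all $a\in\mathbb R^m$.*

*Proof.* Fix a column $k$ and a row $i$ with $|T_{ik}|=1$. Let $\Delta>0$ be the largest absolute minor of order $n-1$ in the other columns of $T$, with $\Delta=1$ if $n=1$.

Row $i$ is minus the sum of the other $m$ rows. So one of these minors avoids row $i$ and has absolute value at least $\Delta/m$. One of its terms has absolute value at least $\Delta/(m\,n!)$. Multiplied by $T_{ik}$, it becomes a term of a minor of order $n$, whose absolute value is therefore at least $\Delta/(m\,n!\,\chi)$.

Eliminating row $0$ in the same way gives a maximal minor of $T_+$ of absolute value at least $\Delta/(m^2n!\,\chi)$. The required distance is the volume spanned by all columns of $T_+$ divided by the volume spanned by the other columns. By Cauchy–Binet the latter is at most $2^m\Delta$, which proves the first claim.

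It follows that $\|w\|_1\le n\omega\|T_+w\|$ for all $w$. The second claim follows from $\|\Pi a\|=\max_{w\ne0}a^TT_+w/\|T_+w\|$. □

### 3.2 The Graph of Ties

Let $\Lambda=4m^4\omega/\delta$. For $i\ne j$ and $k\ge1$ with $\hat A_{ik}\hat A_{jk}\ne0$, put

$$r_{ijk}(\mu)=\frac{|y_i(\mu)\hat A_{ik}|}{|y_j(\mu)\hat A_{jk}|}.$$

The triple $(i,j,k)$ is a *tie* at $\mu$ if $1/\Lambda\le r_{ijk}(\mu)\le\Lambda$. The graph $G(\mu)$ on $\{0,\dots,m\}$ joins $i$ and $j$ if $(i,j,k)$ is a tie for some $k$.

**Lemma 3.2.** *If $S$ is a component of $G(\mu)$ and $0\notin S$, then $\|\Pi\mathbf 1_S\|\le\delta/(4m^2)$.*

*Proof.* In a given column of $T$, the entries of absolute value at least $1/\Lambda$ all lie in one component. The column sums to zero. So its sum over $S$ has absolute value at most $m/\Lambda$, whether or not $S$ is that component. Apply Lemma 3.1. □

**Theorem 3.3.** *Suppose the program is regular and columns $1,\dots,n$ of $\hat A$ have cancellation number at most $\chi<\infty$. Then the arc over any $J$ has an inscribed polygonal curve in $\mathcal N$ with $O(m^7\ln(m\chi))(1+Z(J))$ segments. In particular,*

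$$N(J)=O\big(m^7\ln(m\chi)\big)\big(1+K(J)\big).$$

*Proof.* Divide $J$ into stages, starting from $\mu_0$. A stage that starts at $\mu$ ends at the largest $\mu'<\mu$ where $r_{ijk}(\mu')=\Gamma^2\Lambda$ for some triple that was a tie at $\mu$. It ends at $\mu_1$ if this does not happen earlier. There are finitely many stages, since each $\ln r_{ijk}$ is Lipschitz on $J$.

We claim that each stage is polarized. Between $\mu$ and $\mu'$, the ratio $y_i/y_j=s_j/s_i$ changes by a factor of at most $(\Gamma\Lambda)^2$ along an edge of $G(\mu)$. Within a component it therefore changes by a factor of at most $(\Gamma\Lambda)^{2m}$. In the component of $0$ this gives

$$y_i(\mu')\ge y_i(\mu)/(\Gamma\Lambda)^{2m}.$$

Let $S$ be any other component. The vector $a=\mathbf 1-s(\mu')/s(\mu)$ lies in the range of $\Pi$ at $\mu$, and $\|a\|\le2m^2$ by (1). Lemma 3.2 gives

$$|\mathbf 1_S^Ta|=|(\Pi\mathbf 1_S)^Ta|\le1/2.$$

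Hence $s_i(\mu')\ge s_i(\mu)/2$ for some $i\in S$. It follows that $s_i(\mu')\ge s_i(\mu)/R$ for all $i\in S$, where $R=2(\Gamma\Lambda)^{2m}$.

The stage is thus $R$-polarized with $\ln R=O(m^2\ln(m\chi))$. By Lemma 2.3 it needs $O(m^4\ln(m\chi))$ chords.

It remains to count the stages. During each stage but the last, some $r_{ijk}$ rises from at most $\Lambda$ to $\Gamma^2\Lambda$. This function is a constant multiple of $s_j/s_i$. If one triple ends $q$ stages, then $Z(J)\ge2q-1$. There are $O(m^3)$ triples, and hence $O(m^3)(1+Z(J))$ stages. The last assertion follows from Proposition 2.1. □

## 4 Randomly Perturbed Programs

Fix arbitrary real data $\hat A^\circ$, and let $E$ be the set of its nonzero positions. Fix $\sigma,p\in(0,1]$. The perturbed program has entries $\hat A_e=w_e\hat A_e^\circ$ for $e\in E$ and zeros elsewhere, where the $w_e$ are independent and uniform on $[1,1+\sigma]$. We write $\mathrm{poly}$ for any deterministic bound of the form $(m+\ln(1/(\sigma p)))^{O(1)}$.

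We use the inequality of Brudnyi and Ganzburg [4] in the following form. If $P$ is a polynomial of degree at most $d$ on a convex body $Q\subset\mathbb R^f$ and $0<\varepsilon<1$, then

$$\operatorname{vol}\Big\{\xi\in Q:|P(\xi)|<\Big(\frac\varepsilon{4f}\Big)^d\sup_Q|P|\Big\}\le\varepsilon\operatorname{vol}Q. \tag{5}$$

### 4.1 Locating the Bends

**Lemma 4.1.** *With probability at least $1-p/3$, the whole matrix $\hat A$ has cancellation number at most $e^{\mathrm{poly}}$.*

*Proof.* A minor of order $d\le n+1$ is a multi-affine polynomial $P$ in $w$. Each Leibniz term contributes a different monomial of degree $d$. The coefficient of that monomial is a mixed finite difference of $P$ divided by $\sigma^d$. So each term has absolute value at most $(4/\sigma)^d\sup|P|$ on the cube of perturbations. Apply (5) with $\varepsilon=p/(3\cdot4^{m+1})$ to each of the at most $4^{m+1}$ minors. □

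Let $\mathcal M$ be the set of products of at most $12m$ factors $|\hat A_e^\circ|^{\pm1}$. This set is deterministic, contains $1$, is closed under inversion, and has at most $e^{\mathrm{poly}}$ elements.

**Lemma 4.2.** *There is $H=\mathrm{poly}$ with the following property. If the perturbed program is regular and satisfies the bound of Lemma 4.1, then every $\mu$ with $\operatorname{dist}(\ln\mu,\ln\mathcal M)\ge H$ is flat.*

*Proof.* Use the bound of Lemma 4.1 as $\chi$ in Section 3. Write $\alpha\approx\beta$ if $|\alpha/\beta|$ lies between $e^{-\mathrm{poly}}$ and $e^{\mathrm{poly}}$. Every nonzero minor of $\hat A$ of order $d$ is $\approx$ a product of $d$ entries of $\hat A^\circ$.

Choose a set $V$ of $n$ rows that maximizes the absolute value of the corresponding minor of $YA$. For $j\notin V$, let $g^j\in\ker\Pi$ be supported on $V\cup\{j\}$ with $g^j_j=1$. Every $g\in\ker\Pi$ equals $\sum_{j\notin V}g_jg^j$. By Cramer's rule, for $i\in V$,

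$$g_i^j=\pm\frac{y_j}{y_i}\,\frac{\det A_{V-i+j}}{\det A_V},\qquad
\mathbf 1^Tg^j=-\frac{b^TYg^j}\mu=\pm\frac{y_j}\mu\,\frac{\det\,(A\ \,b)_{V+j}}{\det A_V}. \tag{6}$$

The choice of $V$ gives $|g_i^j|\le1$, and so $|\mathbf 1^Tg^j|\le m$.

Let $B$ be the union of the components of $G(\mu)$ that do not contain $0$, and let $S$ be one of them. Expanding $\mathbf 1_S-\Pi\mathbf 1_S$ in the vectors $g^j$ and using Lemma 3.2, we get

$$\sum_{j\in S\setminus V}\mathbf 1^Tg^j\ge|S|-\tfrac12.$$

Thus $1/2\le\mathbf 1^Tg^j\le m$ for some $j\in S$, and by (6) this $y_j/\mu$ is $\approx$ a ratio of two minors.

Now follow ties from these indices and from $y_0=1$. We find that $y_i/\mu$ for $i\in B$, and $y_i$ for $i\notin B$, are each $\approx$ a product of at most $5m$ factors $|\hat A^\circ_e|^{\pm1}$.

Consider the entries $g_i^j$ with exactly one of $i,j$ in $B$, and the sums $\mathbf 1^Tg^j$ with $j\notin B$. By (6), each is either zero or $\approx\mu^{\pm1}\beta$ for some $\beta\in\mathcal M$. Each also has absolute value at most $m$. For sufficiently large $H=\mathrm{poly}$, the assumption on $\mu$ therefore forces all of them to have absolute value at most $\eta=\delta/(4m^2)$.

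For a unit vector $g\in\ker\Pi$, the vector $Dg$ is then within $m^2\eta$ of $\sum_{j\in B\setminus V}g_jg^j\in\ker\Pi$. Hence $\|\Pi D(I-\Pi)\|\le m^2\eta$, and so $\|\Pi D-D\Pi\|\le\delta$.

Likewise $|\mathbf 1_{B^c}^Tg^j|\le2m\eta$ for every $j\notin V$, so $\|(I-\Pi)\mathbf 1_{B^c}\|\le\delta/2$. Lemma 3.2 gives $\|\Pi\mathbf 1_B\|\le\delta/2$. By (3), $\mu$ is flat. □

### 4.2 Small Values at a Fixed Central Point

In this subsection $\mu$ is fixed before the perturbation is drawn. Let $d_k$ be the distance from column $k$ of $YA$ to the span of its other columns.

**Lemma 4.3.** *For $k\ge1$ and $0<\varepsilon\le1/4$, the probability that the program is regular and $|x_k(\mu)|d_k\le\varepsilon\mu$ is at most $16(m+1)\varepsilon/\sigma$.*

*Proof.* The point $y(\mu)$ minimizes $-b^Ty/\mu-\sum_i\ln y_i$ subject to $A^Ty=c$. The gradient there, multiplied by $Y$, is $-YAx/\mu$. If equation $k$ is dropped, the Newton decrement at $y(\mu)$ is therefore $|x_k|d_k/\mu$.

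A self-concordant function with Newton decrement at most $\varepsilon<1$ at a point has a minimizer within local distance $\varepsilon/(1-\varepsilon)$ of that point [12, Theorems 4.1.11 and 4.1.13]. On the event in question, the relaxed problem thus has a unique minimizer $\tilde y$, and $|\tilde y_i-y_i|\le4\varepsilon\tilde y_i$. With $\tilde y_0=1$, equation (4) gives

$$\Big|\sum_{i=0}^m\tilde y_i\hat A_{ik}\Big|\le8(m+1)\varepsilon\,\tau,\qquad\tau=\max_i|\tilde y_i\hat A^\circ_{ik}|>0.$$

The vector $\tilde y$ does not depend on column $k$ of $\hat A$. Condition on the other columns, choose $i$ attaining $\tau$, and condition on all remaining factors except $w_{ik}$. The sum is then affine in $w_{ik}$ with slope $\pm\tau$, which gives the bound. □

The central point is an algebraic function of the data, possibly of exponential degree. To apply (5) with small degree, we use coordinates in which the equations of the path are linear. Put

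$$M_{ik}(\mu)=y_i\hat A_{ik}x_k/\mu,\qquad(i,k)\in E.$$

By (4), $M(\mu)$ lies in the affine space

$$\mathcal F=\Big\{M\in\mathbb R^E:\ \sum_kM_{ik}=1\ \ (i\ge1),\quad\sum_iM_{ik}=0\ \ (k\ge1)\Big\},$$

which depends only on $E$. Let $\mathcal F_{\mathbb C}$ be its complexification.

**Lemma 4.4.** *Fix a real polynomial $P$ of degree at most $d$ and $0<\varepsilon<1$. Outside an event of probability $\varepsilon\,(m/\sigma)^{O(m^2)}$, the following holds. If the program is regular and $x(\mu)$ has no zero coordinate, then*

$$|P(M')|\le(m\rho/\varepsilon)^{O(d)}\,|P(M(\mu))|$$

*for all $\rho\ge1$ and all $M'\in\mathcal F_{\mathbb C}$ with $|M_e'|\le\rho|M_e(\mu)|$ for every $e\in E$.*

*Proof.* We may assume $f=\dim\mathcal F\ge1$. Let the columns of $U$ be an orthonormal basis of the direction space of $\mathcal F$. Its orthogonal complement consists of the arrays $(\alpha_i+\beta_k)$ with $\alpha_0=\beta_0=0$.

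For $M\in\mathcal F$ without zero entries, put $\Psi(M)=U^T\ln|M|$. The contributions of $x$ and $y$ cancel, so

$$\Psi(M(\mu))=U^T\ln w+\text{const}, \tag{7}$$

with a deterministic constant. The right side has density at most $(m/\sigma)^{O(m^2)}$ and is supported in a ball $\mathcal B$ of radius $\sqrt{|E|}$.

We need two properties of $\Psi$. First, its Jacobian is $\mathcal J=\det(U^T\operatorname{Diag}(1/M)\,U)$. By Cauchy–Binet, this is a polynomial of degree at most $|E|$ divided by $\prod_eM_e$.

Second, each fiber of $\Psi$ has at most $2^{O(m^2)}$ isolated points. Indeed, the fiber through $M^*$ is the projection of the real algebraic set

$$M\in\mathcal F,\qquad M_{ik}^2=(M_{ik}^*\alpha_i\beta_k)^2,\qquad\alpha_i\alpha_i'=\beta_k\beta_k'=1,\qquad\alpha_0=\beta_0=1.$$

A subset of $\mathbb R^r$ defined by equations of degree at most $4$ has at most $4\cdot7^{r-1}$ connected components [10].

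Next we cover $\mathcal F$ by boxes. A *box* is given by $f$ entries that form a coordinate system on $\mathcal F$, each restricted to an interval $\pm[\kappa^l,\kappa^{l+1}]$, where $l\in\mathbb Z$ and $\kappa=1+1/(4|E|)$. Almost every point lies in at most $2^{|E|}$ boxes. A box is *admissible* if every entry $M_e$ is nonzero on it and varies by a factor of at most $2$.

Every $M\in\mathcal F$ without zero entries lies in an admissible box. To see this, choose the $f$ entries that give the largest absolute maximal minor of $\operatorname{Diag}(1/M)U$. By Cramer's rule, the relative change of any entry is at most the sum of the relative changes of these $f$ entries. On the box containing $M$, that sum is at most $1/4$.

Let $Q$ be an admissible box. Applying (5) to the numerator of $\mathcal J$ shows that $\sup_Q|\mathcal J|$ is at most $m^{O(m^2)}$ times the mean of $|\mathcal J|$ over $Q$. Let $Q^-$ be the part of $Q$ where $|P|<(\varepsilon/4f)^d\sup_Q|P|$. By (5) and the area formula,

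$$\operatorname{vol}\Psi(Q^-)\le\int_{Q^-}|\mathcal J|\le\varepsilon\,m^{O(m^2)}\int_Q|\mathcal J|.$$

Sum this over the admissible boxes whose images meet $\mathcal B$. These images lie in a ball of radius $2\sqrt{|E|}$. By the area formula and the bounds on fibers and overlaps, the integrals on the right sum to at most $m^{O(m^2)}$. By (7), the probability that $M(\mu)$ lies in some $Q^-$ is at most $\varepsilon(m/\sigma)^{O(m^2)}$.

Otherwise $|P(M(\mu))|\ge(\varepsilon/4f)^d\sup_Q|P|$ for an admissible box $Q$ containing $M(\mu)$. Identify $Q$ affinely with $[-1,1]^f$. The coordinates of $M'$ then have absolute value $O(m^2\rho)$. Expanding $P$ in products of Chebyshev polynomials gives $|P(M')|\le(m\rho)^{O(d)}\sup_Q|P|$. □

## 5 Bounding the Total Curvature by the Number of Steps

### 5.1 Complex Continuation of the Path

**Lemma 5.1.** *If $\delta$ is a sufficiently small absolute constant, the following holds for every regular program. The map $\zeta\mapsto z(\mu\zeta)$ extends holomorphically to the disc $|\zeta-1|\le1/(8m)$. If $\mu$ is flat, it extends to the annulus $e^{-3}\le|\zeta|\le e^3$. On these sets $|s_i(\mu\zeta)|\le22s_i(\mu)$ and $|y_i(\mu\zeta)|\le22y_i(\mu)$.*

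*Proof.* Write $s(\mu\zeta)=s(\mu)(\mathbf 1+\Pi a)$ and $y(\mu\zeta)=y(\mu)(\mathbf 1+(I-\Pi)a)$ with $a\in\mathbb C^m$. This parametrizes the solutions of the linear equations, and $x$ is an affine function of $s$. The remaining equation is

$$a+q(a)=(\zeta-1)\mathbf 1,\qquad q(a)=(\Pi a)\big((I-\Pi)a\big).$$

On the disc, $a\mapsto(\zeta-1)\mathbf 1-q(a)$ is a contraction of the ball $\|a\|\le1/4$.

If $\mu$ is flat, substitute $a=(\zeta-1)\mathbf 1+\xi$. The equation becomes

$$\big(I+(\zeta-1)W\big)\xi=-(\zeta-1)^2uv-q(\xi),\qquad W=\operatorname{Diag}(v)\Pi+\operatorname{Diag}(u)(I-\Pi).$$

Flatness gives $\|uv\|=O(\delta)$ and $W=D\Pi+(I-D)(I-\Pi)+O(\delta)$. Since $D$ and $\Pi$ commute up to $\delta$, we have $W^2-W=O(\delta)$. On the annulus, therefore,

$$\big(I+(\zeta-1)W\big)\big(I+(\zeta^{-1}-1)W\big)=I+O(\delta),$$

and the first factor has a bounded inverse. The equation for $\xi$ is thus solved by a contraction of a ball of radius $O(\delta)$.

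In both cases the fixed point is holomorphic in $\zeta$ and satisfies the stated bounds. For $\zeta>0$ it gives real positive vectors $s$ and $y$, so it is the central point. □

Extensions from different flat points agree where their annuli overlap, because they agree on the positive axis.

### 5.2 Counting Zeros

**Theorem 5.2.** *Take any real data $A^\circ,b^\circ,c^\circ$ with $m\ge2$ inequalities, and let $\sigma,p\in(0,1]$. Multiply the nonzero entries by independent uniform factors from $[1,1+\sigma]$. Outside an event of probability at most $p$, if the resulting program is regular, then every compact interval $J=[\mu_1,\mu_0]\subset(0,\infty)$ satisfies*

$$N(J)/\Phi\le1+K(J)\le\Phi\,N(J),\qquad Z(J)\le N(J)\le\Phi\,\big(1+Z(J)\big).$$

*Here $\Phi=(m+\ln(1/(\sigma p)))^C$ for an absolute constant $C$, and $K$ may refer to the primal, the dual, or the joint path.*

*Proof.* By Proposition 2.1, Theorem 3.3 and Lemma 4.1, it remains to prove $K(J)\le\mathrm{poly}\cdot N(J)$.

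*Step 1: reduction to Wronskians.* By Crofton's formula, the total curvature is $\pi$ times the mean number of points where the tangent is orthogonal to a uniformly random direction. Thus $K(J)/\pi$ is at most the largest number of zeros on $J$ of a linear combination of the $2m$ functions $\dot s_i,\dot y_i$ that does not vanish identically.

Choose a basis $f_1,\dots,f_r$ of their span from among these functions. By analyticity, none of the Wronskians of $f_1,\dots,f_l$, for $l\le r$, vanishes identically. On an interval where none of them has a zero, each nontrivial combination has at most $r-1$ zeros [13]. So it suffices to show that each of these Wronskians has at most $\mathrm{poly}\cdot N(J)$ zeros on $J$.

Put $X=YA$ and $\Delta=\det X^TX$. The vectors $u$ and $v$ are rational functions of $X$ with denominator $\Delta$, unchanged by scaling the columns of $X$. Also $\dot X=\operatorname{Diag}(v)X$. By induction, the $l$-th derivative of $s_i$ divided by $s_i$ is a rational function with the same invariance and denominator $\Delta^{2l-1}$. The same holds for $y_i$.

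A Wronskian of order $l$ is therefore a positive function times $P(X)$. Here $P$ is a polynomial of degree $2nl^2\le8m^3$ that is homogeneous in each column. It belongs to a fixed list of at most $4^m$ polynomials, one for each subset of the $2m$ functions.

The block of $M(\mu)$ with $i,k\ge1$ is $X$ with column $k$ multiplied by $x_k/\mu$. Let $h(\mu)$ be the value of $P$ on this block. Every zero of the Wronskian is a zero of $h$.

*Step 2: the good event.* Let $\mathcal T$ be the set of multiples of $1/(100m)$ within distance $H+4$ of $\ln\mathcal M$. It is deterministic and has at most $e^{\mathrm{poly}}$ elements.

Apply Lemmas 4.3 and 4.4 at all $\mu=e^t$ with $t\in\mathcal T$, for all $k$ and all polynomials in the list. For a suitable $\varepsilon=e^{-\mathrm{poly}}$, the total failure probability, including that of Lemma 4.1, is at most $p$. Assume from now on that no failure occurs and that the program is regular. In particular no $x_k$ vanishes identically, so neither does $h$.

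For such a $\mu$, and $\zeta$ as in Lemma 5.1, we have

$$YA\big(x(\mu\zeta)-x(\mu)\big)=\mu\big(s(\mu\zeta)/s(\mu)-\mathbf 1\big).$$

Hence $|x_k(\mu\zeta)-x_k(\mu)|\le23m\mu/d_k\le(23m/\varepsilon)|x_k(\mu)|$. It follows that $|M_e(\mu\zeta)|\le e^{\mathrm{poly}}|M_e(\mu)|$ for all $e\in E$. Since $M(\mu\zeta)\in\mathcal F_{\mathbb C}$, Lemma 4.4 gives

$$|h(\mu\zeta)|\le e^L|h(\mu)|,\qquad L=\mathrm{poly}. \tag{8}$$

This holds on the disc, and on the annulus if $\mu$ is flat. It also shows that $h(\mu)\ne0$.

*Step 3: zeros near the bends.* Let $F$ be the set of real $t$ for which $e^t$ is not flat, and put $F^+=\{t:\operatorname{dist}(t,F)\le2\}$. By Lemma 4.2, $\mathcal T$ contains all grid points within distance $4$ of $F$.

By (8) and Jensen's formula, $h(\mu\zeta)$ has at most $L/\ln2$ zeros with $|\zeta-1|\le1/(16m)$. So $h(e^t)$ has $O(mL)$ zeros on any unit interval that meets $F^+$.

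*Step 4: zeros between the bends.* Let $(\alpha,\beta)$ be a component of $\mathbb R\setminus F^+$, possibly unbounded. By Lemma 5.1, $h$ is holomorphic for $\alpha-4<\ln|\mu|<\beta+4$. Let $\varphi(t)$ be the mean of $\ln|h|$ on the circle of radius $e^t$. By Jensen's formula, $\varphi$ is convex, and its slope jumps by the number of zeros on each circle. We bound this slope on $(\alpha,\beta)$.

Suppose $\beta$ is finite, and choose $t\in\mathcal T\cap[\beta,\beta+1]$. Then $e^t$ is flat. By (8), the function

$$\psi=L+\ln|h(e^t)|-\ln|h|$$

is nonnegative and superharmonic for $\big|\ln|\mu|-t\big|\le3$, and $\psi(e^t)=L$.

Consider the annulus $\big|\ln|\mu|-t\big|<1$. Its harmonic measure at $e^t$ dominates a positive absolute constant times the uniform probability measure on its outer circle. The mean of $\psi$ on that circle is therefore $O(L)$. Since $\psi\ge0$, we obtain $\varphi(t+2)-\varphi(t+1)\le O(L)$. By convexity, the slope of $\varphi$ on $(\alpha,\beta)$ is at most $O(L)$. Symmetrically, it is at least $-O(L)$ if $\alpha$ is finite.

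For an infinite end, (1) and $s_iy_i=\mu$ show that $s(\mu)$ and $y(\mu)$ are $O(1+\mu)$, with constants depending on the program. By Lemma 5.1, $|M_e(\mu)|=O(|\mu|+1/|\mu|)$ near that end. Hence $\varphi(t)\le8m^3|t|+O(1)$ there, and convexity bounds the slope on that side by $8m^3$.

In all cases, $h(e^t)$ has at most $\mathrm{poly}$ zeros on $(\alpha,\beta)$, however long this interval is.

*Step 5: summation.* By Lemma 2.2, $J$ is covered by $N(J)$ intervals that are $512m^3$-polarized. By Lemma 2.3, $F^+\cap\ln J$ is covered by $O(m^2\ln m)\,N(J)$ unit intervals.

Each component of $F^+$ has length at least $4$. So the number of components of $\mathbb R\setminus F^+$ that meet $\ln J$ obeys the same bound. Steps 3 and 4 now give at most $\mathrm{poly}\cdot N(J)$ zeros of $h$ on $J$. □

**Corollary 5.3.** *For a regular program outside the exceptional event of Theorem 5.2, the following hold for every $J=[\mu_1,\mu_0]$.*

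1. *The method of [2], started at $z(\mu_0)$, reaches gap at most $\mu_1$ within $\mathrm{poly}\cdot(1+K(J))$ iterations.*
2. *Every method that moves along segments in $\mathcal N$ from gap $\mu_0$ to gap $\mu_1$ takes at least $(1+K(J))/\Phi$ steps.*
3. *The values of $1+K(J)$ for the primal and dual paths are within a factor $\Phi^2$ of each other.*

*Proof.* For the first claim, apply the bound of [2] quoted in Section 1 to the inscribed curve of Theorem 3.3, and use Proposition 2.1. The other two claims follow directly from Theorem 5.2. □

### 5.3 Two Examples

The upper bound on $K$ does not hold for all programs.

**Proposition 5.4.** *For every $r\ge0$ there is a regular program with $4r+2$ inequalities such that $J=[1,2]$ has $N(J)=1$, while the primal path has $K(J)\ge\pi(2^r-1)$.*

*Proof.* The end of the proof of Lemma 2.3 shows that $N([1,2])=1$ for every regular program. We construct an affine function $f$ with alternating signs at $2^r+1$ successive points of the arc, and then apply $(*)$.

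For $r=0$, minimize $x$ over $[-1,1]$ and take $f=x-x(3/2)$. Given a program and such a function $f$, keep the objective and add a variable $\xi$. Add two copies of $1+\xi\ge0$ and the two inequalities $1-\xi\pm\varepsilon f(x)\ge0$.

By the implicit function theorem, as $\varepsilon\to0$ the new path converges uniformly on $J$ to the old path with $\xi=0$. Stationarity in $\xi$ reads $2\xi(1-\xi)=-\varepsilon^2f^2$. So the affine function $-2\xi/\varepsilon^2-\eta$ converges along the path to $f^2-\eta$. For small $\eta>0$, this limit is positive at the old alternation points and negative at a zero of $f$ between each two of them. For small $\varepsilon$ the number of sign changes therefore doubles. □

*Remark 5.5.* The perturbation does not remove exponential behavior. The programs of [1] minimize $x_1$ subject to $x_1\le\tau^2$, $x_2\le\tau$, $x_{2r-1}\ge0$, $x_{2r}\ge0$, and

$$x_{2j+1}\le\tau x_{2j-1},\qquad x_{2j+1}\le\tau x_{2j},\qquad x_{2j+2}\le\tau^{1-2^{-j}}(x_{2j-1}+x_{2j})\qquad(1\le j<r).$$

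Fix $0\le a<2$ and let $\tau\to\infty$. In every perturbed copy, the feasible points with $x_1\le\tau^a$ have a greatest element. At that element, the numbers $\gamma_j=\log_\tau(x_{2j}/x_{2j-1})$ satisfy $\gamma_1=1-a$ and $\gamma_{j+1}=|\gamma_j|-2^{-j}$, up to $o(1)$.

Thus $\gamma_r$ alternates between $\pm2^{1-r}+o(1)$ as $a$ runs through the multiples of $2^{2-r}$. By (1), the same holds at the central points with $x_1=\tau^a$. For large $\tau$, every perturbed copy has an arc with $Z\ge2^{r-1}-1$, although $m=3r+1$.

## 6 Conclusions

Outside a small exceptional set of relative perturbations, three quantities attached to an arc of the central path agree up to polynomial factors and an additive constant. They are the number of steps needed in the wide neighborhood, the total curvature maximized over coordinate systems, and the number of zigzags in a planar projection. In this form, the hypothesis recorded in [9] is true.

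We have not optimized the exponents. The bounds distinguish polynomial from superpolynomial behavior, and they are too coarse to detect factors such as $\sqrt m$. Proposition 5.4 shows that the exceptional set is needed for the upper bound on the curvature. We do not know whether $N(J)\le m^{O(1)}(1+K(J))$ holds for every regular program.
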